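\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Follow One Dollar:\\ A Short Proof of the No-Trade Theorem\\ for an Economy of AI Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Lu, Xu, Xu and Zheng study a game in which agents choose fixed spending proportions to maximize their long-run utility per episode. Their main theorem says that in equilibrium, two ``more powerful'' AI agents and two ``less capable'' humans do not trade in the long run. They also classify the two-agent equilibria, where lasting trade requires each agent to double its utility per dollar. We derive both results from one rule: an agent who has currency buys only where the ratio of utility to the mean return time of the spent dollar is largest. A dollar spent on oneself is back after one episode, and a dollar spent elsewhere needs at least two, which explains the doubling. The proof takes no derivatives and solves no stationary equations. It gives the no-trade theorem for groups of any size, assuming only that every less capable seller offers every powerful buyer less than twice the utility of that buyer's self-production.
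\end{abstract}

\section{Introduction}

A buyer who must earn back what it spends cares about where its money goes, as well as about what the money buys. Will such a buyer purchase from an AI agent whose products are better than its own?

\citet{cai2026} answer this question in a model where currency circulates according to a Markov chain. Their main result, Theorem 6, concerns two ``more powerful'' and two ``less capable'' agents. Equilibria without purchases between the two groups exist, and in every equilibrium the long-run spending of each group on the other is zero. Their Propositions 1--6 classify the equilibria of two agents and show that lasting trade requires both agents to at least double their utility per dollar.

Their two proofs are separate. The classification computes the stationary distribution, differentiates the payoffs, and goes through the interior and boundary cases. The proof of Theorem 6 examines a deviation for each group in each part of the theorem. Its key step is that an agent's stationary currency increases when the agent redirects some spending to itself. This comparison of two different, possibly reducible, Markov chains is asserted without proof. We know of no other proof of either result. The later paper of \citet{yang2026} develops a different framework, in which actions can depend on the state.

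We replace these arguments by one observation. Up to a factor that the agent cannot influence, its payoff is a weighted average of the ratios
\[
\frac{\text{utility of a dollar spent on a supplier}}{\text{mean time until that dollar comes back}},
\]
and the agent controls only the weights. It therefore buys only where the ratio is largest. Each of the two results then takes a few lines. The only tools are the strong Markov property, the strong law of large numbers and bounded convergence.

Return times are a known tool in games on Markov chains. Our Proposition~\ref{prop:holding} is a form of the formula of \citet{kac1947}, and we include its textbook renewal proof \citep[see][Section 1.10]{norris1997}. The fact that a node's outgoing links do not affect the time needed to reach that node underlies the work of \citet{hs2008a,hs2008b} on reputation and PageRank games; see also \citet{catalano2025}. The closest game is the buck-holding game of \citet{cominetti2022}, in which each player maximizes its long-run share of a circulating dollar. That game has no supplier-dependent utilities, and its payoffs are expressed through return times for reducible chains too. The idea of evaluating a purchase by a network-dependent ``real price'' is due to \citet{cai2023}. We have not been able to consult that paper and claim no priority over it for the ratio rule. Our contribution is the reduction of the two results of \citet{cai2026} to this rule, and the greater generality that comes with it.

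Section~\ref{sec:model} states the model and proves the rule. Section~\ref{sec:two} classifies the two-agent equilibria. Section~\ref{sec:many} proves the main theorem, using only Section~\ref{sec:model}. Section~\ref{sec:conclusions} concludes.

\section{Mathematical Model}\label{sec:model}

There are $n$ agents. In every episode, agent $j$ spends the fraction $P_{ij}\ge0$ of its currency on agent $i$, where $\sum_iP_{ij}=1$. It receives utility $U_{ij}\ge0$ for each dollar so spent. Spending on oneself is called self-production. The initial currency vector $x^0$ is nonnegative and is scaled to have sum $1$, and $x^t=P^tx^0$. The long-run currency and the payoff of agent $j$ are
\[
x_j=\lim_{T\to\infty}\frac1T\sum_{t<T}x_j^t,
\qquad
V_j=x_j\sum_iP_{ij}U_{ij}.
\]
Thus $P_{ij}x_j$ is the long-run spending per episode of $j$ on $i$. The strategy of agent $j$ is the $j$-th column of $P$. The matrix $P$ is an \emph{equilibrium} if each column maximizes its owner's payoff, given the other columns.

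For irreducible $P$, the vector $x$ is the unique stationary distribution. For reducible $P$, it is the stationary distribution selected by the initial currency, as in the treatment of the no-adoption equilibrium in \citet{cai2026}. We assume neither irreducibility nor aperiodicity.

\subsection{An agent's optimal strategy}

Follow one dollar. Its first owner $X_0$ has distribution $x^0$, and it passes from $j$ to $i$ with probability $P_{ij}$, so that $\Pr(X_t=j)=x_j^t$. Let $H_j=\inf\{t\ge0:X_t=j\}$, and put
\[
m_j=\Pr(H_j<\infty),
\qquad
\tau_{ij}=1+\mathbb E_i[H_j]\in[1,\infty],
\]
where $\mathbb E_i$ refers to a dollar that starts at $i$. So $m_j$ is the amount of currency that ever reaches $j$, and $\tau_{ij}$ is the mean return time of a dollar that $j$ pays to $i$. Clearly
\[
\tau_{jj}=1,\qquad \tau_{ij}\ge2\quad(i\ne j).
\]
Moreover, \emph{neither $m_j$ nor $\tau_{ij}$ depends on the strategy of agent $j$}, because that strategy is not used until the dollar has reached $j$. We use the conventions $0\cdot\infty=0$ and $u/\infty=0$.

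\begin{proposition}\label{prop:holding}
The limit $x_j$ exists and equals $m_j/\sum_iP_{ij}\tau_{ij}$.
\end{proposition}

\begin{proof}
Once the dollar reaches $j$, its successive round trips from $j$ have independent and identically distributed lengths, by the strong Markov property. Conditioning on the first payment shows that their mean is $\mu=\sum_iP_{ij}\tau_{ij}$. By the strong law of large numbers, the time taken by $k$ trips, divided by $k$, tends to $\mu$ almost surely. (This includes the case $\mu=\infty$; a trip that never ends has infinite length.) Hence the fraction of time that the dollar spends at $j$ tends almost surely to $1/\mu$ on $\{H_j<\infty\}$, and it is $0$ otherwise. Take expectations and use bounded convergence.
\end{proof}

If $m_j=0$, then agent $j$ never has any currency, and all its strategies are optimal. All other agents obey the following rule.

\begin{proposition}[Ratio rule]\label{prop:rule}
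If $m_j>0$, then the strategy of agent $j$ is optimal if and only if every $i$ with $P_{ij}>0$ maximizes the ratio $U_{ij}/\tau_{ij}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:holding},
\[
\frac{V_j}{m_j}=\frac{\sum_iP_{ij}U_{ij}}{\sum_iP_{ij}\tau_{ij}}.
\]
If all the suppliers used by $j$ have finite $\tau_{ij}$, this is the average of their ratios with weights proportional to $P_{ij}\tau_{ij}$. If one of them has $\tau_{ij}=\infty$, then $V_j$ and that supplier's ratio are both $0$. In either case $V_j\le m_j\max_i(U_{ij}/\tau_{ij})$, with equality exactly when every supplier used attains the maximum. The bound does not depend on the strategy of $j$, and buying from a single maximizer attains it.
\end{proof}

The ratio of self-production is $U_{jj}$, while that of any other supplier $i$ is at most $U_{ij}/2$. So every equilibrium satisfies the \emph{doubling condition}
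\begin{equation}\label{eq:double}
m_j>0,\quad P_{ij}>0,\quad i\ne j
\qquad\Longrightarrow\qquad U_{ij}\ge2U_{jj}.
\end{equation}

\section{Equilibria for two agents}\label{sec:two}

Let $n=2$ and write
\[
P=\begin{pmatrix}1-p&q\\p&1-q\end{pmatrix},
\qquad
U=\begin{pmatrix}a&c\\b&d\end{pmatrix}.
\]

\begin{theorem}\label{thm:two}
Let $a,b,c,d\ge0$, and suppose that both agents start with positive currency. Then $(p,q)$ is an equilibrium if and only if
\begin{equation}\label{eq:two}
p=\begin{cases}1&\text{if }(b-a)q>a,\\0&\text{if }(b-a)q<a,\end{cases}
\qquad
q=\begin{cases}1&\text{if }(c-d)p>d,\\0&\text{if }(c-d)p<d,\end{cases}
\end{equation}
with no restriction in the cases of equality. In particular, $(0,0)$ is always an equilibrium, and an equilibrium with $p,q>0$ exists if and only if $b\ge2a$ and $c\ge2d$. If $a,d>0$, then Table~\ref{tab:two} lists all the equilibria.
\end{theorem}

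\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Adoption & Equilibria & Condition\\ \hline
None & $p=q=0$ & always\\
Bilateral partial & $p=p_0<1,\ q=q_0<1$ & $b>2a,\ c>2d$\\
Unilateral full & $p=1,\ q_0\le q<1$ & $b>2a,\ c=2d$\\
Unilateral full & $p_0\le p<1,\ q=1$ & $b=2a,\ c>2d$\\
Bilateral full & $p=q=1$ & $b\ge2a,\ c\ge2d$\\ \hline
\end{tabular}
\caption{The equilibria for $a,d>0$, with $p_0=d/(c-d)$ and $q_0=a/(b-a)$.}
\label{tab:two}
\end{table}

\begin{proof}
Agent 2 keeps a dollar for a geometric time with mean $1/q$, so $\tau_{21}=1+1/q$, which is infinite if $q=0$. Agent 1 therefore compares the ratios $bq/(1+q)$ and $a$, and agent 2 likewise compares $cp/(1+p)$ and $d$. By the ratio rule, this gives \eqref{eq:two}. The pair $(0,0)$ always satisfies \eqref{eq:two}. The inequalities $b\ge2a$ and $c\ge2d$ are necessary for $p,q>0$ by \eqref{eq:double}, and when they hold, $(1,1)$ satisfies \eqref{eq:two}.

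If $a,d>0$, then \eqref{eq:two} forces $p$ and $q$ to vanish together. Any equilibrium other than $(0,0)$ thus has $p,q>0$, which requires $b\ge2a$ and $c\ge2d$. In that case \eqref{eq:two} reads
\[
q\ge q_0,\ \text{with equality if }p<1;
\qquad
p\ge p_0,\ \text{with equality if }q<1.
\]
The last four rows of the table are these conditions, sorted by which of $p$ and $q$ equal $1$.
\end{proof}

\noindent\textbf{Remarks.} The table corrects two misprints in \citet{cai2026}: $a=2b$ in their Proposition 4 should be $b=2a$, and the inequality for $b$ in Scenario 4 of their Table 1 should be reversed. Also, the uniqueness of $(0,0)$ in their Proposition 6 can fail when self-production is worthless. If $d=0$ and $b<2a$, then every pair $(0,q)$ satisfies \eqref{eq:two}, although none of these pairs produces trade in the long run.

\section{Equilibria for any number of agents}\label{sec:many}

Divide the agents into two nonempty groups, the more powerful group $S$ and the less capable group $L$. Theorem 6 of \citet{cai2026} takes $|S|=|L|=2$ and assumes that every buyer strictly prefers every seller in $S$ to every seller in $L$. This gives $U_{ij}<U_{jj}$ for $j\in S$ and $i\in L$, so it implies the hypothesis below.

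\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $U_{ij}<2U_{jj}$ for all $j\in S$ and $i\in L$. The following hold for every initial currency vector.
\begin{enumerate}
\item[(a)] A spending matrix with no purchases between the groups is an equilibrium if and only if each group is in equilibrium as a separate economy with its own initial currency. Such equilibria exist: the identity matrix is one.
\item[(b)] In every equilibrium, neither group spends on the other in the long run: $P_{ij}x_j=0$ whenever $i$ and $j$ belong to different groups. In particular, purchases from $S$ contribute nothing to the payoffs in $L$.
\item[(c)] In every equilibrium, an agent $j$ with $x_j^0>0$ and $U_{jj}>0$ has $P_{ij}=0$ for every $i$ in the other group.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A dollar paid to the other group would never return, so each supplier in that group has ratio $0$ and does not affect the maximum ratio. The ratios within a group, and whether $m_j>0$, are the same as in the separate economy. The ratio rule therefore imposes the same conditions in both settings. For the identity matrix, all suppliers other than the buyer itself have ratio $0$, so self-production is optimal.

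(b) By \eqref{eq:double}, an agent in $S$ either never has currency or spends nothing on $L$. So no currency ever leaves $S$. Consequently $L$ pays $S$ at most one dollar in all episodes combined, and its average payment per episode tends to $0$.

(c) Self-production alone would give agent $j$ at least $x_j^0U_{jj}>0$. Hence $x_j>0$ in equilibrium, and (b) gives $P_{ij}=0$.
\end{proof}

\noindent\textbf{Remarks.} Parts (a) and (b) give the two assertions of Theorem 6 of \citet{cai2026}. Their statement leaves the spending proportions within each pair unspecified, and (a) identifies exactly which proportions work. The strict inequality in our hypothesis cannot be relaxed to a weak one, because two agents with $b=2a$ and $c\ge2d$ have the equilibrium $(1,1)$.

Part (c) covers the stronger reading of their theorem, in which the spending \emph{proportions} vanish. That reading is false without the two positivity conditions. An agent with no currency and no customers can use any proportions. As for the condition $U_{jj}>0$, let $U_{ij}=1$ for $i\in S$ and $U_{ij}=0$ for $i\in L$. Let each agent in $S$ buy only from itself, and let all agents in $L$ buy only from one agent in $S$. Self-production has the largest ratio for a buyer in $S$, and all ratios of a buyer in $L$ are $0$. This is therefore an equilibrium, and in it $L$ hands over all its currency in the first episode.

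\subsection{Examples with three agents}

\citet{cai2026} also solve the stationary equations for three agents in order to study examples. The ratio rule makes that calculation unnecessary. First let $U_{jj}=0$ and $U_{ij}=1$ for $i\ne j$. If each agent splits its spending equally between the other two, then $\tau_{ij}=3$ for all $i\ne j$, so this is an equilibrium. If currency moves around the cycle $1\to2\to3\to1$, then $\tau_{21}=3$ and $\tau_{31}=2$. Agent 1 is then buying from the wrong supplier, so this is not an equilibrium. These are their Theorems 3 and 4.

In their numerical example, the strategies of agents 2 and 3 are $(0.01,0.97,0.02)$ and $(0.5,0.01,0.49)$, and $(U_{11},U_{21},U_{31})=(0,9.8,1)$. The mean hitting times $h_i=\mathbb E_i[H_1]$ satisfy
\[
h_2=1+0.97h_2+0.02h_3,\qquad h_3=1+0.01h_2+0.49h_3.
\]
Hence $\tau_{21}=5451/151$ and $\tau_{31}=551/151$. Since $5451/551>9.8$, agent 1 should buy only from agent 3, as they found numerically.

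\section{Conclusions and Future Directions}\label{sec:conclusions}

In this model, the mean return time of a dollar acts as the price of a purchase. Self-production has price $1$, every other supplier has price at least $2$, and a supplier from whom the dollar may never return has infinite price. The two-agent classification and the no-trade theorem both follow by comparing utility with this price.

The argument uses fixed spending proportions, utility linear in spending, and a single agent under each player's control. If a player controls several agents, the return times to one of them depend on the strategies of the others. It would be interesting to find an equally simple rule for that case.

\begin{thebibliography}{9}

\bibitem[Cai et~al.(2026)]{cai2026}
H.~Cai, Z.~Lu, C.~Xu, W.~Xu and J.~Zheng (2026).
Artificial superintelligence may be useless: Equilibria in the economy of multiple AI agents.
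arXiv:2603.00858.

\bibitem[Cai et~al.(2023)]{cai2023}
H.~Cai, C.~Xu and W.~Xu (2023).
To AI or not to AI, to buy local or not to buy local: A mathematical theory of real price.
arXiv preprint.

\bibitem[Catalano et~al.(2025)]{catalano2025}
C.~Catalano, M.~Castaldo, G.~Como and F.~Fagnani (2025).
On a network centrality maximization game.
\emph{Mathematics of Operations Research} 50(3). doi:10.1287/moor.2022.0251.

\bibitem[Cominetti et~al.(2022)]{cominetti2022}
R.~Cominetti, M.~Quattropani and M.~Scarsini (2022).
The buck-passing game.
\emph{Mathematics of Operations Research} 47(3). doi:10.1287/moor.2021.1186; arXiv:1808.03206.

\bibitem[Hopcroft and Sheldon(2008a)]{hs2008a}
J.~Hopcroft and D.~Sheldon (2008a).
Manipulation-resistant reputations using hitting time.
\emph{Internet Mathematics} 5, 71--90.

\bibitem[Hopcroft and Sheldon(2008b)]{hs2008b}
J.~Hopcroft and D.~Sheldon (2008b).
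Network reputation games.
Technical report, Cornell University.

\bibitem[Kac(1947)]{kac1947}
M.~Kac (1947).
On the notion of recurrence in discrete stochastic processes.
\emph{Bulletin of the American Mathematical Society} 53, 1002--1010.

\bibitem[Norris(1997)]{norris1997}
J.~R.~Norris (1997).
\emph{Markov Chains}. Cambridge University Press.

\bibitem[Yang et~al.(2026)]{yang2026}
J.~Yang, A.~R.~Mudireddy, Z.~Lu, H.~Cai and W.~Xu (2026).
Adopting AI technologies without traps: A multi-agent reinforcement learning framework.
arXiv:2611.30200.

\end{thebibliography}

\end{document}
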